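\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\period}{T_{\textsf{period}}}
\newcommand{\latency}{T_{\textsf{latency}}}
\newcommand{\calc}{\textsf{w}}
\newcommand{\speed}{\textsf{s}}
\newcommand{\bw}{\textsf{b}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\wt}{\operatorname{weight}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\mk}{\operatorname{marks}}

\title{Mapping pipeline workflows with deal skeletons\\
onto heterogeneous strict one-port platforms\\ is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slow stage of a pipeline workflow can be replicated by dealing its data sets to several
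processors in round-robin order. We determine the complexity of such mappings on platforms
with heterogeneous links, in the strict one-port model: each processor receives, computes and
sends one data set at a time, with blocking communications. Deciding whether a \emph{given}
mapping achieves a given period is PSPACE-complete, even with identical processors and three
link bandwidths. Deciding whether \emph{some} mapping achieves it is PSPACE-complete too, even
with identical processors. Approximation separates period from latency. The period of a given
mapping has a fully polynomial randomized approximation scheme. But when data sets arrive with
a prescribed feasible period, the latency (measured from arrival) of a given mapping, or of the
best mapping, is PSPACE-hard to approximate within $2^{p^c}$ on $p$ processors, for some
constant $c>0$. All hardness results use polynomially bounded numbers.

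\medskip\noindent
\textbf{Keywords:} pipeline, deal skeleton, throughput, latency, one-port model,
PSPACE-completeness, approximation scheme.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Many parallel applications push a stream of data sets through a fixed chain of stages. A
mapping of such a pipeline is judged by its period, which is the inverse of its throughput, and
by its latency, which is the worst response time of a data set. Benoit, Rehn-Sonigo and
Robert~\cite{BRR} studied these two criteria when each interval of stages is given to one
processor, under one-port communications that do not overlap with computations. In that setting
both criteria have closed formulas, and they proved that minimizing the period on
different-speed processors is NP-complete.

Their paper ends with two directions for further work. One is to allow heterogeneous links. The
other is to let the mapping procedure introduce \emph{deal skeletons}, in which several
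processors serve a bottleneck stage in turn. Benoit, Gallet, Gaujal and
Robert~\cite{BGGR09,BGGR14} found that the combination of the two is troublesome, even after the
mapping has been chosen. The period can exceed the cycle-time of every resource, because the
round-robin patterns of different stages interfere. They gave a polynomial algorithm to evaluate
the period when communications overlap with computations. For the model without overlap, which
they call \emph{strict}, their algorithm takes exponential time. To our knowledge the complexity
of this case has been open since 2009, and not even NP-hardness was known.

This paper determines the complexity of both the evaluation problem and the mapping problem in
the strict one-port model with heterogeneous links.
\begin{itemize}
\item Deciding whether a given mapping has period at most $T$ is PSPACE-complete, even with
identical processors and three bandwidth values (Theorem~\ref{th.eval}).
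\item Deciding whether there is a mapping of period at most $T$ is PSPACE-complete, even with
identical processors (Theorem~\ref{th.map}). The intervals, their processors and the round-robin
orders are all left to the mapping procedure.
\item When data sets arrive with period $T$, the latency measured from arrival is PSPACE-hard to
approximate within a factor $2^{p^c}$, where $p$ is the number of processors and $c>0$ is a
constant. This holds for a given mapping and for the best mapping, even if we are handed a
mapping that sustains $T$ with an inverse polynomial margin (Theorem~\ref{th.lat}).
\item The period of a given mapping, on any platform, can be estimated within a factor
$1\pm\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$
(Theorem~\ref{th.fpras}).
\end{itemize}
A mapping is a list of at most $p$ processors cut into groups, and it leaves no scheduling
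decision to be made. Nevertheless, unless $\mathrm{NP}=\mathrm{PSPACE}$, its exact period has no
short certificate in general. Short simulations from random starting points estimate the period
accurately, whereas no polynomial algorithm estimates the latency even roughly, unless
$\mathrm{P}=\mathrm{PSPACE}$.

The hardness proofs rest on two constructions. The first draws an arbitrary directed graph
inside the dependences of a linear chain, using only the choice of link bandwidths. The second
prevents the mapping procedure from destroying this drawing by reordering processors.

Section~\ref{sec.model} defines the problems, and Section~\ref{sec.complexity} proves the
complexity results. Section~\ref{sec.approx} gives the approximation scheme. Earlier work is
discussed in Section~\ref{sec.related}, and Section~\ref{sec.conclusion} concludes.

\section{Framework}
\label{sec.model}

\noindent\textbf{Applicative framework.}
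Data sets $j=0,1,2,\dots$ go through stages $1,\dots,n$. For each data set, stage $i$ reads a
file of size $\delta_{i-1}$, performs $\calc_i$ operations and writes a file of size $\delta_i$.

\smallskip\noindent\textbf{Target platform.}
There are $p$ processors, listed explicitly. Processor $P_u$ has speed $\speed_u$, and the link
between $P_u$ and $P_v$ has bandwidth $\bw_{u,v}$. Each processor also has its own input link
from, and output link to, the outside world. A computation takes time $\calc/\speed$ and a
transfer takes time $\delta/\bw$. All data are rational. In the \emph{strict one-port model}, a
processor receives a data set, computes, and sends the result before it starts receiving its
next data set. A transfer between two processors occupies both of them. There is no contention
in the outside world.

\smallskip\noindent\textbf{Bi-criteria mapping problem.}
A \emph{mapping} cuts the pipeline into intervals of stages and gives each interval a nonempty
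ordered list of processors. No processor occurs twice. Once the mapping is fixed, we view each
interval as one stage and still write $n$ for their number. If list $i$ has length $m_i$, its
entry number $j \bmod m_i$ handles data set $j$. Each processor handles its data sets in
increasing order, and every operation starts as early as possible.

Let $\tau_i(j)$ be the computation time of stage $i$ for data set $j$. For $0\le i\le n$, let
$c_i(j)$ be the duration of the transfer that follows stage $i$, where $i=0$ is the input. These
durations make sense for all $j\in\ZZ$, and they repeat every
$H=\operatorname{lcm}(m_1,\dots,m_n)\le 2^p$ data sets. If data set $j$ arrives at time $jT$,
its transfer $i$ ends at time
\begin{equation}
\label{eq.rec}
X_i(j)=c_i(j)+\max\bigl\{X_{i-1}(j)+\tau_i(j),\ X_{i+1}(j-m_{i+1})\bigr\}.
\end{equation}
The first term of the maximum is replaced by $jT$ when $i=0$. The second term, which says that
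the receiver is free, is omitted when $i=n$ or $j<m_{i+1}$. The two criteria are
\[
\period=\limsup_{j\to\infty}\frac{X_n(j)}{j}\quad(\text{with }T=0),
\qquad\qquad
\latency(T)=\sup_{j\ge0}\,\bigl(X_n(j)-jT\bigr).
\]
The latency thus includes the time spent waiting to enter the pipeline. The \emph{evaluation
problem} asks whether a given mapping satisfies $\period\le T$. The \emph{mapping problem} asks
whether some mapping does. Their bi-criteria versions also impose a bound on $\latency(T)$.

\section{Complexity results}
\label{sec.complexity}

We first express both criteria in terms of paths, which gives membership in PSPACE. We then
introduce an auxiliary problem on periodic digraphs and derive the three hardness results from
it. In every instance that we build, each number is an integer bounded by a polynomial in $p$,
or the inverse of such an integer.

\subsection{The dependence graph}

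The \emph{dependence graph} $\GG$ of a mapping has a node $(i,j)$ of weight $c_i(j)$ for each
\emph{position} $i\in\{0,\dots,n\}$ and each \emph{index} $j\in\ZZ$. Two kinds of arcs cross
stage $i$:
\begin{itemize}
\item \emph{forward} arcs $(i-1,j)\to(i,j)$, of weight $\tau_i(j)$ and advance $0$;
\item \emph{backward} arcs $(i,j)\to(i-1,j+m_i)$, of weight $0$ and advance $m_i$.
\end{itemize}
This graph is acyclic. For a path $Q$, let $\wt(Q)$ be the total weight of its nodes and arcs,
and let $\adv(Q)$ be its total advance. Taking indices modulo $H$ gives a finite graph $\GG_H$,
whose cycles all have positive advance. The next lemma is the critical cycle theorem for timed
event graphs~\cite{BCOQ}, which is also the starting point of~\cite{BGGR09}.

\begin{lemma}
\label{lem.paths}
The period is the maximum of $\wt/\adv$ over the cycles of $\GG_H$. Moreover
\[
\latency(T)=\sup_Q\bigl(\wt(Q)-T\adv(Q)\bigr),
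\]
over all paths $Q$ of $\GG$, and this is finite if and only if $T\ge\period$. The evaluation
problem, the mapping problem and their bi-criteria versions are in PSPACE.
\end{lemma}

\begin{proof}
By~\eqref{eq.rec}, $X_n(j)$ is the maximum of $j_0T+\wt(Q)$ over the paths $Q$ from a node
$(0,j_0)$ with $j_0\ge0$ to $(n,j)$. Any path can be given this form: translate it by a multiple
of $H$ and add forward arcs at both ends. This keeps its advance and does not decrease its
weight, which proves the formula for the latency.

Let $\lambda$ be the maximum cycle ratio. The image of a path in $\GG_H$ decomposes into one
simple path and some cycles, so $\wt(Q)\le\lambda\adv(Q)+O(1)$, with a constant independent of
$Q$. Repeating a cycle of ratio $\lambda$ gives paths with a fixed first node, arbitrarily large
advance, and $\wt(Q)\ge\lambda\adv(Q)$. Hence $\period=\lambda$, and the latency is finite
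exactly when $T\ge\lambda$.

A violated bound on either criterion is therefore witnessed by a walk or closed walk of $\GG_H$
with at most $(n+1)H$ nodes. It can be guessed one arc at a time, storing only its ends, length,
weight and advance. These take polynomial space, and Savitch's theorem applies. Mappings can be
enumerated in polynomial space.
\end{proof}

A cycle crosses each stage equally often in both directions. With identical links, $c_i$ does
not depend on $j$, and the lemma gives $\period=\max_{i,j}(c_{i-1}+\tau_i(j)+c_i)/m_i$.
Heterogeneous links are thus essential to what follows.

\subsection{Periodic digraphs}

Let $q_1,\dots,q_K$ be the first $K$ primes, and let $M\ge2^K$ be their product.

\begin{definition}
A \emph{periodic digraph} $\PP$ has vertices $1,\dots,N$ and no parallel arcs. Each arc has a
prime $q_k$ and a set $R\subseteq\ZZ_{q_k}$, and it is \emph{open} at time $t\in\ZZ_M$ if
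$t\bmod q_k\in R$. Some arcs are \emph{marked}. A \emph{run} is a walk whose successive arcs are
open at successive times $t,t+1,t+2,\dots$ We write $\mk(\PP)$ for the supremum, over all runs,
of the number of times the run uses a marked arc.
\end{definition}

For $a,b\in\ZZ_{q_k}$ with $b\ne a+1$, the \emph{checker} $(k,a,b)$ is a directed cycle of $q_k$
arcs that forms a separate component. Its first arc is marked, and is open when
$t\equiv a\pmod{q_k}$. Its second arc is open when $t\equiv b\pmod{q_k}$, and its other arcs are
always open. No run continues after the first arc. Checkers play no role before
Section~\ref{sec.mapping}.

We use the following theorem of Chiu, Davida and Litow~\cite{CDL}; see
also~\cite[Theorem~6.1]{GL}. \emph{Given, for an integer $0\le t<M$, the truth values of all the
congruences $t\equiv a\pmod{q_k}$, each of the $K$ lowest binary digits of $t$ can be computed
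deterministically in space $O(\log K)$.} The idea of combining this conversion with a
small-memory scan of all truth assignments is due to G\"oller and Lohrey~\cite{GL}.

\begin{lemma}
\label{lem.qbf}
Let $\Phi$ be a quantified Boolean formula, and let $r\ge|\Phi|$ exceed a suitable absolute
constant. In time polynomial in $r$ we can build two periodic digraphs $\PP_1$ and $\PP_2$ with
$K=4r$, and an integer $L\le r^{O(1)}$, such that:
\begin{itemize}
\item[(a)] if $\Phi$ is false, then $\mk(\PP_1)\le1$ and $\mk(\PP_2)\le1$;
\item[(b)] if $\Phi$ is true, then $\mk(\PP_1)=\infty$ and $\mk(\PP_2)\ge2^r$;
\item[(c)] there is a set $U\subseteq\ZZ_M$ with $|U|\le2^{1-r}M$ such that, in $\PP_2$, every
run of $2L$ arcs uses some arc at a time in $U$, and every use of a marked arc by a run, except
the first, occurs at a time in $U$;
\item[(d)] both digraphs contain all checkers, and the vertices of the checkers $(k,a,b)$ are
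multiples of $q_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi$ quantify $y_1,\dots,y_\nu$ in this order, over a formula $\psi$ in conjunctive normal
form. It is an AND/OR tree of depth $\nu\le r$, whose leaves are the integers $x$ with binary
expansion $y_1\cdots y_\nu$. A left child \emph{decides} its parent if it is true under an OR,
or false under an AND. The usual left-to-right evaluation then skips the right child.

\smallskip\noindent\emph{An automaton.}
Consider an automaton with states $d\in\{0,\dots,\nu\}$ that reads leaves. It ignores a leaf $x$
unless $x=0$, or $d\ge1$ and the digit $y_d$ of $x$ is $1$. Otherwise it computes $\psi(x)$ and
carries this value up from $x$, for as long as the current node is a right child or a left child
that decides its parent. Its new state is the depth at which it stops. It \emph{accepts} if it
reaches the root with the value true.

Suppose that each reading $x$ is followed by $x$, $x+1$ or $0$. Reading $0$ restarts the
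left-to-right evaluation, whatever the state. If a climb from $x$ stops at depth $d\ge1$, it
stops at a left child, and the next leaf to evaluate is the first one after $x$ with $y_d=1$.
So from a reading $0$ onwards the automaton follows the evaluation faithfully. If $\Phi$ is
true, it accepts during every complete sweep $0,\dots,2^\nu-1$. If $\Phi$ is false and it starts
in state $0$, it never accepts.

\smallskip\noindent\emph{The digraphs.}
Identify $\ZZ_M$ with $\{0,\dots,M-1\}$. Put $x(t)=\lfloor t/2^r\rfloor\bmod2^\nu$, and call $t$
\emph{awake} if $\lfloor t/2^{3r}\rfloor\equiv0\pmod{2^r}$. By the theorem above, a deterministic
machine with $O(\log r)$ work space can perform the transition on $x(t)$ and test whether $t$ is
awake, reading $t$ only through congruence tests. It has polynomially many configurations. Let
$L\ge q_K$ be a polynomial in $r$ that exceeds its running time. As $r$ is large, $L\le2^r$.

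The vertices of $\PP_1$ are pairs (configuration, $\ell$) with $0\le\ell<L$. Layer $\ell=0$
contains only the initial configurations, one for each state $d$. An arc from layer $\ell$ to
layer $\ell+1$, used at time $t$, performs one step of the machine on the input $t-\ell$. A step
makes at most one congruence test, so this is a condition of the allowed form. A halting
configuration is copied from layer to layer. From layer $L-1$ it has an always open arc to the
initial configuration of the new state. This arc is marked if the transition accepts, and it
then leads to state $0$. In $\PP_2$ we delete these last arcs whenever the machine has found its
input not awake. Finally we add the checkers to both digraphs, and enough isolated vertices to
number the vertices as in~(d).

\smallskip\noindent\emph{The properties.}
A run in a checker has fewer than $2L$ arcs and at most one mark, so consider the other runs.
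From layer $0$ at time $t$, a run simulates the automaton on $x(t),x(t+L),\dots$ Since
$L\le2^r$, each reading $x$ is followed by $x$, $x+1$ or $0$, including when time wraps around.
After its first marked arc a run is in state $0$, which proves~(a). For~(b), start in state $0$
at time $0$. A sweep lasts $2^{r+\nu}\le2^{2r}$ steps. The run in $\PP_1$ makes infinitely many
complete sweeps, and the run in $\PP_2$ makes at least $2^r$ of them, because all times below
$2^{3r}$ are awake.

For~(c), let $U=\{t: t+1-L\text{ is awake}\}$. Then
$|U|\le\lceil M/2^{4r}\rceil2^{3r}\le2^{1-r}M$. In $\PP_2$, the last arc of a complete passage
through the $L$ layers is used at a time in $U$. A run of $2L$ arcs contains such a passage, and
every marked arc after the first ends one.
\end{proof}

\subsection{Evaluating a mapping}
\label{sec.eval}

Let $\PP$ be one of the digraphs of Lemma~\ref{lem.qbf}; in particular $K$ is even and $N\ge2$.
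We draw $\PP$ in a dependence graph as a crossbar. Each vertex $v$ has a row near the start of
the pipeline and a column near its end. An arc $(u,v)$ is a forward path from row $u$ to column
$v$, and a backward path leads from column $v$ to row $v$.

Put $g=1+q_1+\dots+q_K$, choose a prime $A$ with $30gN^2<A\le60gN^2$, and let
\[
D=2A,\qquad o(\alpha,\beta)=g(\alpha+3N\beta),\qquad
J=A^2-o(N,N)-(K/2+1)A-(g-1).
\]
The value $o(\alpha,\beta)$ determines $(\alpha,\beta)$ when $-N<\alpha\le2N$. The integer $J$
is positive and is not a multiple of $A$. There are $n=2K+10$ stages, and the lengths
$m_1,\dots,m_n$ of their lists are
\[
1,\ D,\ 1,\ D,\ \underbrace{2g}_{m_5},\ A,\ \underbrace{2J}_{m_7},\ A,\ 2q_1,\ A,\ 2q_2,\ A,\
\dots,\ 2q_K,\ A,\ \underbrace{6gN}_{m_{n-1}},\ D.
\]
Thus $m_{7+2k}=2q_k$, and $J$ was chosen so that
\begin{equation}
\label{eq.return}
m_6+\dots+m_{n-2}=2A^2-2\,o(N,N).
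\end{equation}

The \emph{drawing} is the following set of nodes. It depends only on indices modulo $D$, and we
write $[\alpha,\beta]$ for the residue of $2\,o(\alpha,\beta)$.
\begin{itemize}
\item \emph{Row} $u$: the nodes at positions $4$ and $5$ with residues $[\alpha,u]$,
$u-N\le\alpha\le N$.
\item \emph{Column} $v$: the nodes at positions $n-2$ and $n-1$ with residues $[v,\beta]$,
$1\le\beta\le v+N$.
\item The \emph{wire} of an arc $(u,v)$: the nodes at positions $6,\dots,n-3$ with residue
$[v,u]$.
\item The \emph{return} of $v$: the nodes at positions $n-3,\dots,6$ of the backward path from
$(n-2,[v,v+N])$. By~\eqref{eq.return}, the next node of this path is $(5,[v-N,v])$, in row $v$.
\end{itemize}
If the arc $(u,v)$ has prime $q_k$, the nodes of its wire at position $7+2k$ are its
\emph{gates}. The \emph{time} of a gate of index $j$ is
\begin{equation}
\label{eq.time}
t=\bigl(j/2-o(v,u)\bigr)A^{-2}\bmod M .
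\end{equation}
The gates of an arc have indices $2\,o(v,u)+Dz$ with $z\in\ZZ$, and times $zA^{-1}$, so their
times are equidistributed in $\ZZ_M$.

\begin{lemma}
\label{lem.draw}
Suppose that a path inside the drawing visits a gate of $(u,v)$ with time $t$. Then its next
gate, if any, belongs to an arc $(v,v')$ and has time $t+1$. Every arc $(v,v')$ can be reached in
this way. A path inside the drawing whose advance exceeds $3A^2\ell$ visits at least $\ell$
gates.
\end{lemma}

\begin{proof}
We first show that the drawing contains no unintended arc. Across stage $5$, a forward arc keeps
$[\alpha,u]$ and a backward arc turns it into $[\alpha+1,u]$. So, modulo $D$, each row is a
directed path, and no arc joins two rows. The same holds for columns, where a backward arc turns
$[v,\beta]$ into $[v,\beta+1]$.

The \emph{height} of a node of index $j$ is the integer $h\in(-A/2,A/2)$ with
$2h\equiv j\pmod A$. All heights below are at most $12gN^2$ in absolute value, so they do not
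wrap around. Wires have heights $o(v,u)$, which are multiples of $g$ in $(0,o(N,N)]$. At a
position $i\ge7$, the return of $v$ has height
\[
o(v,v+N)+\sum_{k:\,7+2k>i}q_k\ >\ o(N,N).
\]
At position $6$ it has height $o(v-N,v)\le o(N,N)$, with $v-N\le0$. Hence wires and returns are
pairwise disjoint.

Consider an arc of the drawing across a stage $i$ with $6\le i\le n-2$. A node has at most one
incoming and one outgoing arc of each kind. So a forward arc with an end in a wire follows this
wire, and a backward arc with an end in a return follows this return. We must exclude backward
arcs with no end in a return, and forward arcs with no end in a wire.
\begin{itemize}
\item Let $m_i=A$. A backward arc changes the parity of the index, but all indices outside
returns are even. A forward arc keeps the parity. Outside wires, however, the parity depends
only on the position, and it differs between positions $i-1$ and $i$.
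\item Let $i=7+2k$. A backward arc adds $q_k<g$ to the height, so it cannot join two wires. A
forward arc keeps the height, but the heights of returns at positions $i-1$ and $i$ differ by
$q_k$ modulo $g$.
\item Let $i=7$. A backward arc takes a node of a wire to a negative height. A forward arc keeps
the height, but returns have height at most $o(N,N)$ at position $6$ and more than $o(N,N)$ at
position $7$.
\end{itemize}

From a gate of index $2\,o(v,u)+Dz$, a path to another gate must therefore follow the wire,
column $v$, the return of $v$, row $v$, and the wire of an arc $(v,v')$. Each such arc is
available, because $v-N<v'$. By~\eqref{eq.return}, the index reached is $2\,o(v',v)+Dz+2A^2$, so
the time has increased by $1$. Finally, a path with no gate in its interior meets at most one
column, one return and one row. Its advance is at most $12gN^2+2A^2+4gN\le3A^2$, which gives the
last claim.
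\end{proof}

We now build an application and a platform, with an integer parameter $C\ge3$ and
$\Gamma=5C$.
\begin{itemize}
\item Stage $i$ has work $\calc_i=\Gamma m_i-2C$. All files have size $1$, so a link is
described by its transfer duration, the inverse of its bandwidth.
\item There are $p=m_1+\dots+m_n$ processors of speed $1$. They form $n$ \emph{classes}, and the
processors of class $i$ are labelled by $\ZZ_{m_i}$. Note that $n+1\le p$.
\item A link has \emph{position} $i$ if it joins classes $i$ and $i+1$. The input link of class
$1$ has position $0$, and the output links of class $n$ have position $n$. All other links are
\emph{spare}; we fix their durations later.
\item A link at position $i\ge1$ has a \emph{code} $\kappa$. For $5\le i\le n-2$, the numbers
$m_i$ and $m_{i+1}$ are coprime and their product is a multiple of $D$. The code is then the
element of $\ZZ_{m_im_{i+1}}$ that is congruent to the labels of both ends. For the other
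positions, one end lies in class $2$, $4$ or $n$, and the code is its label in $\ZZ_D$.
\item A link at position $i$ with code $\kappa$ is \emph{fast} if the node $(i,\kappa)$ is
outside the drawing, or is a gate whose arc is closed at its time. It is \emph{slow} if this
node is a gate whose arc is marked and open at its time. Otherwise it is \emph{normal}. The link
at position $0$ is fast. This is well defined, because a code at position $7+2k$ determines the
time~\eqref{eq.time} modulo $q_k$.
\item Fast, normal and slow links have \emph{score} $-2$, $0$ and $1$. The duration of a link is
$C$ plus its score.
\end{itemize}

A mapping is \emph{regular} if each stage is an interval by itself and list $i$ is an ordering
of the whole of class $i$. The \emph{canonical} mapping orders each class by label. In a regular
mapping each node of $\GG$ inherits the type and score of the link that it uses. The score of a
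path is the sum over its nodes, and $S$ denotes the supremum of the scores of all paths.

\begin{lemma}
\label{lem.score}
Whatever the scores of the links, a regular mapping satisfies
$S-2\Gamma p\le\latency(\Gamma)\le S+2\Gamma p$. In particular $\period\le\Gamma$ if and only if
$S$ is finite.
\end{lemma}

\begin{proof}
Let $\sigma_i=m_1+\dots+m_i$. A path $Q$ from position $i$ to position $i'$ has $i'-i$ more
forward arcs than backward arcs. The list lengths of the stages that it crosses forward add up
to $\adv(Q)+\sigma_{i'}-\sigma_i$. Hence
\begin{equation}
\label{eq.score}
\wt(Q)-\Gamma\adv(Q)=\score(Q)+C(1+i-i')+\Gamma(\sigma_{i'}-\sigma_i).
\end{equation}
The last two terms add up to at most $2\Gamma p$ in absolute value. Apply
Lemma~\ref{lem.paths}.
\end{proof}

\begin{lemma}
\label{lem.canon}
With the scores $-2,0,1$, the canonical mapping satisfies $S\ge\mk(\PP)$. If $\mk(\PP)\le1$,
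then $S\le1$.
\end{lemma}

\begin{proof}
For $i\ge1$, node $(i,j)$ uses a link whose code is the residue of $j$. By
Lemma~\ref{lem.draw}, the gates of a path without fast nodes form a run, and every run arises in
this way. The slow nodes of the path are the marks of the run, so $S\ge\mk(\PP)$. If
$\mk(\PP)\le1$, a path with $k$ fast nodes has at most $k+1$ slow nodes, and its score is at most
$1-k$.
\end{proof}

\begin{theorem}
\label{th.eval}
In the strict one-port model, deciding whether a given mapping has period at most $T$ is
PSPACE-complete. This holds even with identical processors, equal file sizes and three
bandwidth values.
\end{theorem}

\begin{proof}
Membership is in Lemma~\ref{lem.paths}. Given $\Phi$, apply Lemma~\ref{lem.qbf} with the
smallest admissible $r$. Build the instance for $\PP_1$ with $C=3$, and give spare links
duration $1$. All durations are $1$, $3$ or $4$. By Lemmas~\ref{lem.qbf}, \ref{lem.score}
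and~\ref{lem.canon}, the canonical mapping has period at most $\Gamma=15$ if and only if $\Phi$
is false. Deciding this is PSPACE-complete.
\end{proof}

The theorem also holds without communications with the outside world. Indeed, setting
$\delta_0=\delta_n=0$ only lowers the scores of nodes that are already fast.

\subsection{Choosing a mapping}
\label{sec.mapping}

A mapping procedure could escape the previous reduction by shuffling the lists. To prevent this,
we add a large perturbation to the link scores. It cancels along every path of the canonical
mapping, and we show that it creates paths of unbounded score unless the lists are essentially
correct modulo $D$. The checkers take care of the remaining freedom.

Let $B=10D^3$. Define $\gamma(x)=x+Bx^2+B^2x^3$ for $0\le x<D$, extend $\gamma$ to $\ZZ$ with
period $D$, and put $\Delta(x)=\gamma(x+1)-\gamma(x)$. For distinct $x,y\in\{0,\dots,D-1\}$:
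\begin{itemize}
\item[(P1)] $\gamma(y)-\gamma(x)$ determines $(x,y)$;
\item[(P2)] $\Delta(x)+\Delta(y)$ determines $\{x,y\}$.
\end{itemize}
In both cases the coefficients of $1$, $B$ and $B^2$ are smaller than $B/2$ in absolute value,
so they can be recovered. For (P1) they give $y-x$ and $y^2-x^2$. For (P2), the coefficients of
$\Delta(x)$ are $(1,\,2x+1,\,3x^2+3x+1)$, except for $x=D-1$, where the first one is $1-D$. So
the first coefficient of the sum tells whether $D-1\in\{x,y\}$. If so, the second gives the
other element. If not, we obtain $x+y$ and $x^2+y^2$.

Define $a_{-1}=a_0=0$ and $a_i=a_{i-2}+m_i$, and let
\[
\varphi_i(\kappa)=\gamma(\kappa+a_i)-\gamma(\kappa+a_{i-1}).
\]
Then $\varphi_0=0$, and each $\varphi_i$ has sum $0$ over $\ZZ_D$.

For $i\ge1$, the function $\varphi_i$ is injective on $\ZZ_D$. By (P1), it is enough to check
that $a_i\not\equiv a_{i-1}\pmod A$. For even $i$, $a_i$ is a multiple of $A$. For odd $i\ge1$,
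the successive values of $a_i$ modulo $A$ are $1$, $2$ and $2+2g$, then
\[
2+2g-2\,o(N,N)-2(q_{k+1}+\dots+q_K)\qquad(k=0,\dots,K),
\]
and finally $2-2g(3N+1)(N-1)$. These integers are nonzero, and smaller than $A$ in absolute
value.

The \emph{rigid instance} is the instance of Section~\ref{sec.eval} with the following choices.
\begin{itemize}
\item With $Z=3p^4$, we add $Z\varphi_i(\kappa)$ to the score of each link at position $i\ge1$
with code $\kappa$.
\item We take $C=3+Z\max\gamma$, so that all durations are positive integers.
\item Spare links have duration $2\Gamma p^2$.
\end{itemize}

In a regular mapping, let $\kappa_i(j)$ be the code, taken modulo $D$, of the link used by node
$(i,j)$. The \emph{value} of this node is $\varphi_i(\kappa_i(j))$, or $0$ if $i=0$. The mapping
is \emph{aligned} if $\kappa_i(j)\equiv j\pmod D$ for all $i\ge1$ and all $j$. The canonical
mapping is aligned.

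In an aligned mapping, node $(i,j)$ has value $\gamma(j+a_i)-\gamma(j+a_{i-1})$. For each arc,
the first term of the tail equals the second term of the head; for backward arcs this is the
identity $a_i=a_{i-2}+m_i$. The values therefore telescope, and we obtain:
\begin{equation}
\label{eq.tele}
\text{in an aligned mapping, the perturbation changes each path score by at most $C$.}
\end{equation}

\begin{lemma}
\label{lem.regular}
In the rigid instance, every mapping of period at most $\Gamma$ is regular.
\end{lemma}

\begin{proof}
The period is at least the busy time of any processor, averaged over all data sets. A link that
is used at all is used at least once in every $p^2$ data sets, so no spare link is used.

Suppose that the first $i-1$ intervals are the stages $1,\dots,i-1$, and that they use all of
their classes. A processor of list $i$ receives data from class $i-1$, or from outside if $i=1$.
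It is not in an earlier class, so it is in class $i$. Thus list $i$ has at most $m_i$ entries.
Since $\calc_i>\Gamma(m_i-1)$, it has exactly $m_i$. If $i<n$, then
$\calc_i+\calc_{i+1}\ge\Gamma m_i+\Gamma-4C>\Gamma m_i$, so the interval contains only stage
$i$. The lemma follows by induction.
\end{proof}

\begin{lemma}
\label{lem.rigid}
In the rigid instance, for every regular mapping with finite $S$ there is an aligned mapping
with the same $S$.
\end{lemma}

\begin{proof}
\emph{Symmetries.} Write $\ell_i(j)$ for the processor that handles stage $i$ of data set $j$.
Replacing every $\ell_i(j)$ by $\ell_i(j+j_0)$ clearly preserves $S$. So does replacing it by
$\ell_i(-j-\sigma_i)$. Indeed, node $(i,j)$ then uses the link formerly used by
$(i,-j-\sigma_i)$. This involution of the nodes reverses every arc, exchanging forward and
backward arcs, so it maps paths to paths of the same score.

\smallskip\noindent\emph{A potential.} Suppose that the values at positions $0,\dots,i$, where
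$i\ge1$, have a common period $H'\le p^3$ as functions of $j$. We claim that there is a function
$f:\ZZ\to\ZZ$ such that
\begin{equation}
\label{eq.pot}
\varphi_h(\kappa_h(j))=f(j+a_h)-f(j+a_{h-1})\qquad(1\le h\le i,\ j\in\ZZ).
\end{equation}
Restrict $\GG$ to these positions and take indices modulo $H'$. This graph has at most $p^4$
nodes. Give each arc the value of its head. A simple cycle of positive value would gain a score
of at least $Z-2p^4>0$ at each turn. Since $S$ is finite, there is no such cycle.

At each position $h\ge1$ the codes $\kappa_h(j)$ are equidistributed in $\ZZ_D$: either they
run through the labels of a class of size $D$, or the two lists have coprime lengths and use all
their links equally often. So the values of all arcs add up to $0$. Moreover every node has
equal in-degree and out-degree. Any simple cycle is thus part of a partition of the arcs into
simple cycles, and it must have value exactly $0$.

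The components of such a graph are strongly connected. Hence there is an integer function $Y$ on
the nodes such that the value of each arc is $Y(\text{head})-Y(\text{tail})$. Nodes at position
$0$ have value $0$, so $Y(1,j)=Y(0,j+1)$. For $2\le h\le i$, the nodes $(h,j)$ and
$(h-2,j+m_h)$ both have an arc to $(h-1,j+m_h)$, so $Y(h,j)=Y(h-2,j+m_h)$. With $f=Y(0,\cdot)$,
induction gives $Y(h,j)=f(j+a_h)$. The forward arcs then give~\eqref{eq.pot}.

\smallskip\noindent\emph{The second list.} The first four lists have lengths $1,D,1,D$, so the
claim applies with $i=3$. Here $a_1=1$, $a_2=D$ and $a_3=2$, and $\kappa_1$ is the permutation
of $\ZZ_D$ given by list $2$. For $h=1$, equation~\eqref{eq.pot} says that
$f(j+1)-f(j)=\Delta(\kappa_1(j))$. In particular $f$ has period $D$. For $h=3$ it then says that
\[
\Delta(\kappa_3(j))+\Delta(\kappa_3(j)+1)=f(j+2)-f(j)=\Delta(\kappa_1(j))+\Delta(\kappa_1(j+1)).
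\]
By (P2), $\kappa_1(j+1)=\kappa_1(j)\pm1$ for every $j$. As $\kappa_1$ is a permutation, the sign
is constant. Using the symmetries, we may assume that $\kappa_1(j)\equiv j$.

\smallskip\noindent\emph{The other lists.} Let $2\le i\le n$, and suppose that
$\kappa_h(j)\equiv j$ for $1\le h<i$. The values at these positions have period $D$, and those at
position $i$ have period at most $p^2$. So the claim applies. The case $h=1$ of~\eqref{eq.pot}
shows that $f-\gamma$ is constant. The case $h=i$ becomes
$\varphi_i(\kappa_i(j))=\varphi_i(j)$, and injectivity gives $\kappa_i(j)\equiv j$.
\end{proof}

\begin{lemma}
\label{lem.aligned}
In the rigid instance, every aligned mapping satisfies $S\ge\mk(\PP)-C$.
\end{lemma}

\begin{proof}
All nodes other than gates have the same type as in the canonical mapping. Alignment also
implies that list $7+2k$ gives even data sets to even labels. So there is a permutation $\pi_k$
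of $\ZZ_{q_k}$ such that a data set $j\equiv2A^2t\pmod{2q_k}$ goes to the label $2A^2\pi_k(t)$.

Consider a gate with time $t$ of an arc $(u,v)$ with prime $q_k$, and let
$e=o(v,u)A^{-2}\bmod q_k$. By~\eqref{eq.time}, its index satisfies $j/2\equiv A^2(t+e)$ modulo
$q_k$. The link that it uses therefore has the type prescribed for the time
\[
\pi_k(t+e)-e \pmod{q_k}.
\]
On the checkers of $q_k$ we have $e=0$, by Lemma~\ref{lem.qbf}(d).

Suppose that $\pi_k(t+1)\ne\pi_k(t)+1$ for some $k$ and $t$. By Lemma~\ref{lem.draw}, a path of
the drawing goes around the checker $(k,\pi_k(t),\pi_k(t+1))$ forever, starting on its first arc
at time $t$. It meets no fast node, and one slow node at each turn. By~\eqref{eq.tele},
$S=\infty$.

Otherwise every $\pi_k$ is a translation. By the Chinese remainder theorem, there is a $\theta$
with $\pi_k(t)=t+\theta$ for all $k$. The gates then behave as in the canonical mapping, with
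time shifted by $\theta$. Every run of $\PP$ thus gives a path with no fast node and one slow
node for each mark, and~\eqref{eq.tele} concludes the proof.
\end{proof}

\begin{theorem}
\label{th.map}
In the strict one-port model with heterogeneous links, deciding whether there is a mapping of
period at most $T$ is PSPACE-complete, even with identical processors and equal file sizes.
\end{theorem}

\begin{proof}
Membership is in Lemma~\ref{lem.paths}. Take the rigid instance for $\PP_1$, with $T=\Gamma$.
If $\Phi$ is false, the canonical mapping has $S\le C+1$ by Lemma~\ref{lem.canon}
and~\eqref{eq.tele}, so its period is at most $\Gamma$.

Conversely, suppose that some mapping has period at most $\Gamma$. By Lemmas~\ref{lem.regular},
\ref{lem.score} and~\ref{lem.rigid}, some aligned mapping has finite $S$. By
Lemma~\ref{lem.aligned}, $\mk(\PP_1)$ is finite, so $\Phi$ is false.
\end{proof}

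\subsection{Minimizing latency for a fixed period}

So far, the difficulty is to know whether a period can be sustained at all. We now show that
the latency remains hard when the period is known to be sustainable, with a margin large enough
to be detected by the algorithm of Section~\ref{sec.approx}.

\begin{theorem}
\label{th.lat}
There are constants $c,c'>0$ with the following property. Suppose that we are given an instance
of the strict one-port model with $p$ identical processors and heterogeneous links, an integer
$T$, and a mapping of period at most $(1-p^{-c'})T$. Then each of the following is PSPACE-hard
to approximate within a factor $2^{p^c}$:
\begin{itemize}
\item[(i)] $\latency(T)$ for the given mapping, even with three bandwidth values;
\item[(ii)] the minimum of $\latency(T)$ over all mappings.
\end{itemize}
In particular, the bi-criteria evaluation and mapping problems are PSPACE-complete.
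\end{theorem}

\begin{proof}
We use the digraph $\PP_2$, the canonical mapping and $T=\Gamma$. For (i) we take the
three-bandwidth instance, as in Theorem~\ref{th.eval}, and for (ii) the rigid instance. In both,
$p\ge r$, and $p$, $A$, $L$ and $\Gamma$ are polynomial in $r$.

\smallskip\noindent\emph{The gap.} If $\Phi$ is false, the canonical mapping has $S\le C+1$, so
its latency is at most $3\Gamma p$. If $\Phi$ is true, it has $S\ge2^r-C$, so its latency is at
least $2^r-3\Gamma p$. In the rigid instance this lower bound holds for every mapping: either
the latency is infinite, or Lemmas~\ref{lem.regular}, \ref{lem.rigid} and~\ref{lem.aligned} give
$S\ge2^r-C$. The gap is $2^r/r^{O(1)}$, which exceeds $(2^{p^c})^2$ for a small constant $c$ and
large $r$.

\smallskip\noindent\emph{The margin.} It remains to bound the period of the canonical mapping,
whether $\Phi$ is true or not. Call a gate \emph{rare} if its time lies in the set $U$ of
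Lemma~\ref{lem.qbf}(c). Unroll a cycle of maximum ratio into a doubly infinite path $Q$. Let
$\rho_f$, $\rho_s$ and $\rho$ be the average numbers of fast nodes, slow nodes and rare gates of
$Q$ per unit of advance. By~\eqref{eq.score} and~\eqref{eq.tele},
\[
\period-\Gamma=\rho_s-2\rho_f .
\]
There are at most $N^2$ arcs, each with one gate every $D$ indices, and gate times are
equidistributed. Hence $\rho\le2^{1-r}N^2/D\le2^{1-r}$.

Let $W=6A^2L+2p$. The part of $Q$ inside any window of $W$ consecutive indices has advance
greater than $6A^2L$. If it has no fast node, it contains a run of $2L$ arcs by
Lemma~\ref{lem.draw}, hence a rare gate. So $\rho_f+\rho\ge1/W$. Moreover, on a subpath without
fast nodes, every slow node except the first is a rare gate. So $\rho_s\le\rho_f+\rho$. For large
$r$ we obtain
\[
\period-\Gamma\ \le\ \rho-\rho_f\ \le\ 2^{2-r}-\frac1W\ \le\ -\frac1{2W}.
\]
Since $2W\Gamma\le p^{c'}$ for a constant $c'$, the margin holds. The last statement follows
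from the gap and Lemma~\ref{lem.paths}.
\end{proof}

\section{An approximation scheme for the period}
\label{sec.approx}

The latency is a worst case over exponentially many data sets, while the period is an average.
This average can be sampled, by computing heaviest paths in short windows of indices chosen at
random.

\begin{theorem}
\label{th.fpras}
Given any mapping in the strict one-port model, with arbitrary speeds and bandwidths, and given
$\varepsilon,\zeta\in(0,1)$, a randomized algorithm returns a number in
$[(1-\varepsilon)\period,(1+\varepsilon)\period]$ with probability at least $1-\zeta$. Its
running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\zeta)$.
\end{theorem}

\begin{proof}
Let $d=\gcd(m_1,\dots,m_n)\le p$. Arcs preserve indices modulo $d$, so $\GG$ splits into $d$
subgraphs. We estimate the maximum cycle ratio $\lambda$ of each of them and return the largest
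estimate. Fix one subgraph.

Let $F=p^2+p$ and $W=\lceil3F/\varepsilon\rceil$. Let $V(a)$ be the largest weight of a path of
the subgraph whose indices all lie in $[a,a+W)$. It can be computed in polynomial time, since
the window is an acyclic graph with at most $(n+1)W$ nodes. The function $V$ has period $H$; let
$\mu$ be its mean. We claim that
\begin{equation}
\label{eq.window}
W\lambda\le\mu\le(W+F)\lambda .
\end{equation}
In the proof of this claim, $x$ tends to infinity and the instance is fixed.

For the first inequality, unroll a cycle of ratio $\lambda$. The part with indices in $[0,x)$
has weight $\lambda x+O(1)$. Cut it along a tiling of $\ZZ$ by windows of length $W$. Only
backward arcs are cut, and they have weight $0$, so its weight is at most the sum of $V(a)$ over
the windows that it meets. Adding these bounds over the $W$ possible tilings gives
$W\lambda x\le\mu x+O(1)$.

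For the second inequality, we note that a node $(i,j)$ reaches every node $(i',j')$ of its
subgraph with $j'-j\ge F$. Go forward to position $n$, backward to position $0$, and forward to
position $i'$. This has advance $m_1+\dots+m_n\le p$, and each extra round trip across stage $h$
adds $m_h$. Every multiple of $d$ is congruent modulo $m_1$ to a sum of fewer than $m_1$ of the
numbers $m_h$, repetitions allowed. So every multiple of $d$ that is at least $p^2$ is a
nonnegative integer combination of them, and suitable round trips exist.

We can thus join the heaviest paths of the windows starting at $a_0$, $a_0+(W+F)$,
$a_0+2(W+F)$, and so on up to $x$. The resulting path has weight at least the sum of the
corresponding values $V(a)$, and at most $\lambda x+O(1)$. Adding over $0\le a_0<W+F$ gives
$\mu x\le(W+F)\lambda x+O(1)$, which proves~\eqref{eq.window}.

It remains to estimate $\mu$. Let $\omega$ be the largest weight of a node or arc of the
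subgraph. It recurs at least every $p^2$ indices, so $V(a)\ge\omega$ for all $a$. A path in a
window has fewer than $W$ backward arcs, hence at most $W+n$ forward arcs and $2W+n$ nodes. So
$V(a)\le5W\omega\le5W\mu$, and for a uniform $a\in\ZZ_H$ the variance of $V(a)$ is at most
$5W\mu^2$. By Chebyshev's inequality, the mean of $\lceil180W/\varepsilon^2\rceil$ independent
samples is within a factor $1\pm\varepsilon/3$ of $\mu$ with probability at least $3/4$. The
median of $O(\log(2p/\zeta))$ such means fails with probability at most $\zeta/(2p)$. The
integers $a$ have at most $p$ bits, and we draw them by rejection sampling, truncated so that it
fails with total probability at most $\zeta/2$. By~\eqref{eq.window}, the median divided by $W$
is within a factor $1\pm\varepsilon$ of $\lambda$.
\end{proof}

\section{Related work}
\label{sec.related}

Subhlok and Vondran~\cite{SV} gave polynomial algorithms for period and latency trade-offs on
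homogeneous platforms. With different-speed processors, period minimization is
NP-complete~\cite{BRR}; see also~\cite{PTA}. With heterogeneous links, latency minimization for
interval mappings is NP-complete too~\cite{BRT}. Benoit and Robert~\cite{BR} classified mapping
problems with replication when communications are free. In all these settings, a given mapping
is evaluated by a formula. Agrawal et al.~\cite{ABMR} study the hardness of scheduling a given
mapping, where the difficulty is to order the operations of each processor. In our model this
order is fixed.

The closest work is that of Benoit, Gallet, Gaujal and Robert~\cite{BGGR09,BGGR14}. The
round-robin execution model and its representation by a timed event graph of exponential size
are theirs. Together with their polynomial algorithm for the model with overlap,
Theorem~\ref{th.eval} settles the evaluation of the period, for deterministic durations, in both
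of their models.

Lemma~\ref{lem.qbf} adapts known ideas. Cai and Furst~\cite{CF} and Hertrampf et
al.~\cite{HLSVW} showed that PSPACE computations can be carried out with very little memory
besides a clock. G\"oller and Lohrey~\cite{GL} combined this with Chinese remainder conversion to
prove lower bounds for one-counter processes. Austin et al.~\cite{ABMT} encode quantified
formulas in the passage of time, in temporal graphs with Presburger guards. Our automaton is the
classical small-space evaluation of a formula~\cite{Lynch}. The window argument of
Section~\ref{sec.approx} is of the kind used in last-passage percolation. The drawing of
Lemma~\ref{lem.draw} and the rigidity argument of Section~\ref{sec.mapping} are, as far as we
know, new.

Another periodic problem, pinwheel scheduling, was recently shown to be
PSPACE-complete~\cite{Pin}. There one searches for a schedule that may be exponentially long. Here
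the object sought is short, and the hardness comes from the execution that it determines.

\section{Conclusion}
\label{sec.conclusion}

In the strict one-port model, heterogeneous links and deal skeletons together raise the
bi-criteria mapping problem of~\cite{BRR} from NP-complete to PSPACE-complete. Evaluating a
single mapping is already that hard. The period of a mapping can nevertheless be estimated to
any accuracy by sampling, while its latency under periodic arrivals is PSPACE-hard to
approximate even within a factor $2^{p^c}$.

Our instances use many stages, with list lengths whose least common multiple $H$ is exponential.
When $H$ is polynomially bounded, for instance when all lengths are powers of two,
Lemma~\ref{lem.paths} gives both criteria exactly in polynomial time. This is a reason for a
skeleton library to restrict its replication factors when it must guarantee response times.

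Two questions remain open. We do not know whether the approximation scheme can be made
deterministic. And the margin in Theorem~\ref{th.lat} is inverse polynomial; we do not know
whether the latency remains PSPACE-hard to approximate when the arrival period exceeds the
period of the mapping by a constant factor.

\begin{thebibliography}{99}

\bibitem{ABMR} K.~Agrawal, A.~Benoit, L.~Magnan, and Y.~Robert.
Scheduling algorithms for linear workflow optimization. In \emph{IPDPS}, 2010.

\bibitem{ABMT} P.~Austin, S.~Bose, N.~Mazzocchi, and P.~Totzke.
Temporal explorability games. arXiv:2412.16328, 2024.

\bibitem{BCOQ} F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat.
\emph{Synchronization and Linearity}. Wiley, 1992.

\bibitem{BGGR09} A.~Benoit, M.~Gallet, B.~Gaujal, and Y.~Robert.
Computing the throughput of replicated workflows on heterogeneous platforms.
In \emph{ICPP}, 2009.

\bibitem{BGGR14} A.~Benoit, M.~Gallet, B.~Gaujal, and Y.~Robert.
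Computing the throughput of probabilistic and replicated streaming applications.
\emph{Algorithmica}, 69, 2014.

\bibitem{BRR} A.~Benoit, V.~Rehn-Sonigo, and Y.~Robert.
Multi-criteria scheduling of pipeline workflows. INRIA Research Report 6232,
arXiv:0706.4009, 2007.

\bibitem{BR} A.~Benoit and Y.~Robert.
Complexity results for throughput and latency optimization of replicated and data-parallel
workflows. \emph{Algorithmica}, 57, 2010.

\bibitem{BRT} A.~Benoit, Y.~Robert, and E.~Thierry.
On the complexity of mapping linear chain applications onto heterogeneous platforms.
LIP Research Report 2008-32, 2008.

\bibitem{CF} J.-Y. Cai and M.~Furst.
PSPACE survives constant-width bottlenecks.
\emph{International Journal of Foundations of Computer Science}, 2, 1991.

\bibitem{CDL} A.~Chiu, G.~Davida, and B.~Litow.
Division in logspace-uniform $\mathrm{NC}^1$.
\emph{RAIRO Theoretical Informatics and Applications}, 35, 2001.

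\bibitem{Pin} D.~Fotakis, S.~Kanellopoulos, G.~Mitropoulos, A.~Pagourtzis, C.~Papadimitriou,
C.~Pergaminelis, and T.~Tolias.
Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

\bibitem{GL} S.~G\"oller and M.~Lohrey.
Branching-time model checking of one-counter processes. In \emph{STACS}, 2010.
arXiv:0912.4117.

\bibitem{HLSVW} U.~Hertrampf, C.~Lautemann, T.~Schwentick, H.~Vollmer, and K.~W. Wagner.
On the power of polynomial time bit-reductions.
In \emph{Structure in Complexity Theory}, 1993.

\bibitem{Lynch} N.~Lynch.
Log space recognition and translation of parenthesis languages.
\emph{Journal of the ACM}, 24, 1977.

\bibitem{PTA} A.~P{\i}nar, E.~K. Tabak, and C.~Aykanat.
One-dimensional partitioning for heterogeneous systems: theory and practice.
\emph{Journal of Parallel and Distributed Computing}, 68(11):1473--1486, 2008.

\bibitem{SV} J.~Subhlok and G.~Vondran.
Optimal latency-throughput tradeoffs for data parallel pipelines. In \emph{SPAA}, 1996.

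\end{thebibliography}

\end{document}
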